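# L¹–L^∞ ESTIMATES FOR CONSTANT COEFFICIENT OPERATORS AND THE PONTRYAGIN PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A standard proof of Pontryagin's principle for a system $Dx=M(x,u)$ rests on the estimate $\|x\|_\infty\le C\|Dx\|_1$. This paper asks which scalar partial differential operators with constant coefficients satisfy it, for test functions on bounded domains. Neither ellipticity nor homogeneity is assumed. In two variables the answer is complete: the estimate holds exactly outside five explicit families, and for each family the exact range of $L^p$ substitutes is found. In any dimension, wave packets give a necessary condition $\kappa\ge1$ on a scaling index, and $\kappa\ge2$ is proved sufficient. No number smaller than 2 serves in all dimensions.

## 1. Introduction.

Consider, on a bounded open set $E\subset\mathbf R^r$, the control problem:

$$\mathrm{MIN}_{x,u}\ F(x,u):=\int_E f(x(z),u(z),z)\,dz\quad\text{subject to}\quad Dx=M(x,u),\ \ u(z)\in\Gamma,$$

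with linear boundary conditions, where $M(x,u)(z):=m(x(z),u(z),z)$. When $D=d/dt$, the state is a Lipschitz function of the control from $L^1$ to $L^\infty$, and Pontryagin's principle follows quickly. Craven (2008) observed that this property is lost for the Laplacian, and suggested that it is lost for partial differential operators generally. He replaced it by a hypothesis (k), in which the control is measured in $L^p$ for some $p<2$. Yet the property does hold for $\partial_1\cdots\partial_r$. Which operators have it, and which satisfy (k)?

Let $D=P(-i\partial)$, where $P\ne0$ is a polynomial of degree $d$ with complex coefficients. For $1\le p<\infty$, consider:

$$(k_p)\qquad\qquad \|x\|_\infty\le C\|Dx\|_p\qquad(x\in C_c^\infty(E)).$$

Say that $(k_p)$ *holds* if it is true on every bounded open $E$, with $C$ depending on $E$. Say that it *fails* if it is false on every nonempty open $E$. Failure cannot be repaired by boundary conditions, since test functions satisfy all homogeneous ones.

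Theorem 1 shows that, for $p\le2$, testing on wave packets decides $(k_p)$ to within a factor 2, in every dimension. For instance, every operator of order at least $2r$ with semistable principal part satisfies $(k_1)$, whatever its characteristics and lower order terms. Theorem 2 decides $(k_p)$ for every $P$ and $p$ when $r=2$. For real operators in the plane, the only exceptions to $(k_1)$ are the elliptic operators of order two, and those of the form $c\,\partial_t+q(\partial_s)$ in some linear coordinates. Theorem 3 gives the consequence for the control problem. The lemmas are proved in Section 5.

The closest earlier results are the following. Hörmander (1983, Chapter 10) controls a fundamental solution by the weight
$$\tilde P(\xi):=\Big(\sum_\alpha|\partial^\alpha P(\xi)|^2\Big)^{1/2}\asymp\sup_{|\zeta|\le1}|P(\xi+\zeta)|.$$
His theory makes $1/\tilde P\in L^p$ sufficient for $(k_p)$ when $p\le2$, and necessary when $p=2$. For homogeneous elliptic operators of order $r$, Raiţă (2019), following Bousquet and Van Schaftingen (2014), characterized $(k_1)$, even for systems. In the scalar case his condition is that $1/P$ has mean zero on the unit sphere. Fundamental solutions of special classes are studied by Hile (2004) and Camus (2007). Hörmander (1999) treats their local integrability for hypoelliptic operators. I have not found Theorem 1 or Theorem 2 in the literature.

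## 2. Approach via wave packets.

Define $\kappa=\kappa(P)$ as the supremum of those $k\ge0$ for which, with a positive constant,
$$\sup_{|\eta|\le1}|P(c+A\eta)|\ \ge\ \mathrm{const}\,|\det A|^{k}\tag{1}$$
for all $c\in\mathbf R^r$ and all real matrices $A$ with $\|A^{-1}\|\le1$. Thus $\kappa$ measures how small $P$ can be on a large ellipsoid whose semi-axes are at least 1. Clearly $\kappa(P^N)=N\kappa(P)$. Balls centred at $0$ show that $\kappa\le d/r$.

Call the principal part $P_d$ *semistable* if the coefficient norm $\|P_d\circ A\|$ is bounded away from zero for real $A$ with $|\det A|=1$. Nondegenerate quadratic forms are semistable, since the discriminant is preserved. So is the determinant of a matrix of variables, and so are products of semistable forms. The left side of (1) is at least $\mathrm{const}\,\|P_d\circ A\|$. Hence:
$$P_d\text{ semistable}\ \Longrightarrow\ \kappa(P)=d/r.\tag{2}$$

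Two lemmas are required. The first collects known facts; $p'$ denotes the conjugate exponent.

**Lemma 1: Fundamental solutions.**

(i) *If the inequality $(k_p)$ is true on an open set $E\ni0$, then $Dg=\delta_0$ on $-E$ for some $g\in L^{p'}(-E)$.*

(ii) *If $p\le2$ and $1/\tilde P\in L^p$, then $(k_p)$ holds.*

(iii) *If $1/\tilde P\notin L^2$, then $(k_2)$ fails.*

By (i) and Hölder's inequality, $(k_p)$ holds exactly when $D$ has a fundamental solution in $L^{p'}$ on every ball.

**Lemma 2: Ellipsoids in sublevel sets.** *The set of $p>0$ with $\int\tilde P^{-p}d\xi<\infty$ is open, and it contains every $p$ with $p\kappa\ge2$.*

A sublevel set of $\tilde P$ is usually curved, and may be much larger than any ellipsoid inside it. The proof of Lemma 2 finds an ellipsoid with more than the square root of its volume.

**Theorem 1.** *Let $D=P(-i\partial)$ on $\mathbf R^r$.*

(i) *If $p\kappa<1$, then $(k_p)$ fails.*

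(ii) *If $1\le p\le2$ and $p\kappa\ge2$, then $(k_p)$ holds.*

(iii) *For $p=1$, the numbers 1 and 2 are the best that serve in all dimensions. In each dimension, some operator with $\kappa=1$ satisfies $(k_1)$. For each odd $r\ge7$, $(k_1)$ fails for some real hypoelliptic operator with semistable principal part and $\kappa=2-6/r$.*

*Proof.* (i) This is Knapp's test. Suppose that the inequality is true on a ball, which may be centred at $0$. Take a test function $\chi$ on that ball with $\chi(0)=1$. If $\|A^{-1}\|\le1$, then $x(z):=e^{ic\cdot z}\chi(A^Tz)$ is supported in the same ball, and
$$1\le C\|Dx\|_p\le C'|\det A|^{-1/p}\sup_{|\eta|\le1}|P(c+A\eta)|.$$
Hence $\kappa\ge1/p$.

(ii) Combine Lemmas 2 and 1(ii).

(iii) The operator $\partial_1\cdots\partial_r$ satisfies $(k_1)$ by integration. It has $\kappa=1$, by (i) and the bound $\kappa\le d/r$.

Now let $r=2N+3$ with $N\ge2$, and put
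$$P:=q^{2N}+(1+|\xi|^2)^{N+1},\qquad q:=\xi_1^2-\xi_2^2-\dots-\xi_r^2 .$$
By (2), $\kappa=4N/r=2-6/r$. For large $\xi$ we have $P\asymp\mu^{2N}$, where $\mu:=|q|+|\xi|^{1+1/N}$. Every derivative of $q$ is $o(\mu)$. So $\partial^\alpha P/P\to0$ for $\alpha\ne0$, and $D$ is hypoelliptic (Hörmander, 1983, Section 11.1).

The set $\{R\le|\xi|\le2R,\ |q|\le R\}$ has volume $\asymp R^{r-1}$, and $P\asymp R^{r-1}$ on it. Hence $\int d\xi/P=\infty$.

Let $g_0$ be the tempered fundamental solution with Fourier transform $1/P$. If the inequality $(k_1)$ were true on a ball, Lemma 1(i) and hypoellipticity would make $g_0$ bounded near $0$. Its pairings with a Gaussian approximate identity would then be bounded. But these pairings are $(2\pi)^{-r}\int e^{-\epsilon|\xi|^2}d\xi/P$, which tend to infinity as $\epsilon\to0$. □

**Corollary.** *If $P_d$ is semistable and $d\ge2r$, then $(k_1)$ holds. If $P$ is any polynomial with $\kappa\ge1$, then $D^2$ satisfies $(k_1)$, and $D$ satisfies $(k_p)$ for some $p<2$.*

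The last assertion uses the openness in Lemma 2. So whenever wave packets do not exclude the $L^1$ estimate, the linear estimate behind Craven's hypothesis (k) is true.

**Remark.** Theorem 1 does not decide $(k_1)$ when $1\le\kappa<2$. The next section closes this gap for $r=2$. It is not closed here for $r\ge3$.

## 3. Operators in the plane.

Denote the variables by $(s,t)$ and their frequencies by $(\xi,\tau)$. Polynomials are classified up to a real linear change of variables and a nonzero constant factor. There are five exceptional types, each with a critical exponent $p_0$.

| Type | Symbol $P$ | Example | $p_0$ |
|---|---|---|---|
| I | $\omega(\xi)$ | ordinary differential operator | $\infty$ |
| II | $\tau-\omega(\xi)$, with $\deg\omega=2$ and real leading coefficient | Schrödinger | $2$ |
| III | $\tau-\omega(\xi)$, with $\deg\omega=n\ge1$, and non-real leading coefficient if $n\le2$ | Cauchy–Riemann, heat, Airy | $1+1/n$ |
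| IV | $(\xi-c)\tau-Q(\xi)$, with $\deg Q\ge2$ even, and $Q$ having non-real leading coefficient | $\partial_s(\partial_t+i\partial_s^3)$ | $1$ |
| V | $(\tau-a\xi)(\tau-b\xi)$ plus lower order terms, with $\mathrm{Im}\,a>0>\mathrm{Im}\,b$ | Laplace | $1$ |

The classification uses three further lemmas.

**Lemma 3: Reduction.** *If $r=2$ and $1/\tilde P\notin L^1$, then $P$ has one of these forms:*

(A) *$P=R(\xi)\tau-Q(\xi)$;*

(B) *$P$ is elliptic of order two;*

(C) *$P=\prod_{j=1}^4(\tau-\tau_j(\xi))$, where for large $\xi$ two roots are $b\xi^{1/2}+O(1)$ and two are $-b\xi^{1/2}+O(1)$, with $b\ne0$.*

**Lemma 4: Kernel bounds.** *If $P$ has form* (A), (B) *or* (C), *and is not of types* I–V, *then $(k_1)$ holds. For types* II–V, *$(k_p)$ holds when $p>p_0$.*

**Lemma 5: Critical exponents.** *For types* II–V, *$(k_{p_0})$ fails.*

**Theorem 2.** *Let $r=2$ and $1\le p<\infty$. If $P$ is of one of the types* I–V, *then $(k_p)$ holds for $p>p_0$ and fails for $p\le p_0$. For every other nonzero $P$, $(k_p)$ holds for all $p\ge1$.*

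*Proof.* On a bounded set, $(k_p)$ becomes weaker as $p$ increases. Type I has $\kappa=0$, so Theorem 1(i) applies. Lemmas 4 and 5 settle types II–V. For any other $P$, $(k_1)$ follows from Lemma 1(ii) if $1/\tilde P\in L^1$, and from Lemmas 3 and 4 if not. □

**Corollary.** *A real operator $D$ in the plane satisfies $(k_1)$ if and only if it is neither elliptic of order two, nor of the form $c\,\partial_t+q(\partial_s)$ (with $c=0$ allowed) in some linear coordinates. Unless it is of type* I, *it satisfies $(k_p)$ for every $p>3/2$.*

*Proof.* For real $D$, the coefficients of $P$ are real in even degrees and imaginary in odd degrees. This excludes types II and IV, and type III with $n=1$. Every real elliptic operator of order two is of type V. □

## 4. Pontryagin principle and quasimin.

Let $D$ and the state be real. Controls are bounded measurable functions with values in a set $\Gamma\subset\mathbf R^l$, which need not be bounded or convex. Boundary conditions, possibly nonlocal, are described by a *solution operator*. This is a bounded linear mapping $G$ of $L^\infty(E)$ with $DGw=w$ for all $w$, and $GDx=x$ for $x\in C_c^\infty(E)$. The state equation is then $x=GM(x,u)$. Assume that:

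(a) $f,m,f_x,m_x$ are measurable in $z$, bounded for bounded $(x,u)$, and Lipschitz in $(x,u)$ on each set $[-c,c]\times\Gamma$, uniformly in $z$;

(b) $(\bar x,\bar u)$ is feasible, and $I-G\bar m_x$ is invertible on $L^\infty(E)$. Bars denote evaluation at $(\bar x,\bar u)$.

A costate solves the adjoint equation $\lambda=G^*(\bar f_x+\lambda\bar m_x)$, and the Hamiltonian is $h:=f+\lambda m$. Pontryagin's principle states that $\bar u(z)$ minimizes $h(\bar x(z),\cdot,z,\lambda(z))$ over $\Gamma$ for almost all $z$. Write $J(u)$ for the cost of $u$ with its state. Following Craven (1995), $\bar u$ is a *quasimin* if $J(u)-J(\bar u)\ge-o(\|u-\bar u\|_1)$.

**Theorem 3.** (i) *If $(k_1)$ holds, there is a solution operator with $\|Gw\|_\infty\le C\|w\|_1$. For any such $G$, assume* (a) *and* (b). *Then each control with $\|u-\bar u\|_1$ small has a unique state $x$ uniformly near $\bar x$, and $\|x-\bar x\|_\infty\le C\|u-\bar u\|_1$. There is a bounded costate, and Pontryagin's principle holds if and only if $\bar u$ is a quasimin.*

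(ii) *If $(k_1)$ fails, then for every solution operator there is a problem satisfying* (a) *and* (b), *with $\Gamma=\mathbf R$, in which $\bar u(z)$ is the only minimizer of the Hamiltonian, but $\bar u$ is not a quasimin.*

*Proof.* (i) Lemma 1(i) gives a real bounded fundamental solution $g$ on a ball containing $E-E$. Take $Gw(z):=\int_Eg(z-z')w(z')dz'$.

The rest is the increment argument familiar for ordinary differential equations. Put $\bar G:=(I-G\bar m_x)^{-1}G$ and $\eta:=\|u-\bar u\|_1$. The equation for $y:=x-\bar x$ is
$$y=\bar G\,[M(\bar x+y,u)-M(\bar x,\bar u)-\bar m_xy].$$
Regard the bracket as a mapping from $\{\|y\|_\infty\le\epsilon\}$ into $L^1$. It has norm $O(\eta)$ at $0$ and Lipschitz constant $O(\epsilon+\eta)$. The contraction principle gives a unique $y$, with $\|y\|_\infty=O(\eta)$. By (a), the bracket then equals $M(\bar x,u)-M(\bar x,\bar u)+O(\eta^2)$ in $L^1$.

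Define $\lambda\in L^\infty$ by $\int\lambda w=\int\bar f_x\bar Gw$. It is a costate, since $\bar G=G+\bar G\bar m_xG$. Expanding $f$ in the same way gives
$$J(u)-J(\bar u)=\int_E[h(\bar x,u,z,\lambda)-h(\bar x,\bar u,z,\lambda)]\,dz+O(\eta^2).$$
So the principle implies a quasimin. For the converse, replace $\bar u$ by a constant $v$ on small balls about Lebesgue points, with $v$ running through a countable dense subset of $\Gamma$.

(ii) Choose real $x_j\in C_c^\infty(E)$ with $\|Dx_j\|_1\to0$ and $\|x_j\|_\infty>j$. Choose a smooth $\varphi\le0$, vanishing near $0$, with $\varphi(x)\le-1/\mathrm{meas}\{|x_j|>j\}$ whenever $|x|\ge j\ge1$. Take $m=u$, $f=\varphi(x)+|u|$ and $\bar x=\bar u=0$. Then $\lambda=0$, and the Hamiltonian at $\bar x$ is $|u|$. But $J(0)=0$ and $J(Dx_j)\le-1+o(1)$. □

## 5. Proofs of Lemmas.

**Proof of Lemma 1.** (i) By the Hahn–Banach theorem, the functional $Dx\mapsto x(0)$ has the form $\int g(-z)Dx(z)\,dz$ with $g\in L^{p'}$. This says that $Dg=\delta_0$ on $-E$.

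(ii) There is a fundamental solution $g$ such that $\tilde P\,\widehat{\chi g}$ is bounded for every test function $\chi$ (Hörmander, 1983, Theorem 10.2.1). The Hausdorff–Young inequality gives $g\in L^{p'}_{\rm loc}$, and $x=g*Dx$.

(iii) Let $\hat y=\tilde P^{-2}$ for $|\xi|<N$, and $\hat y=0$ elsewhere. Put $I_N:=\int\hat y$, and take a test function $\chi$ with small support and $\chi(0)=1$. Then $(\chi y)(0)=(2\pi)^{-r}I_N$. The formulas of Leibniz and Plancherel give $\|D(\chi y)\|_2\le CI_N^{1/2}$, while $I_N\to\infty$. □

**Proof of Lemma 2.** The first step uses resolution of singularities in the manner of Atiyah (1970). The choice of a frame of vector fields in the second step is in the spirit of Nagel, Stein and Wainger (1985).

*Step 1: A chart at infinity.* By Hironaka (1964), there is a compact real analytic manifold with an analytic mapping to the projective closure of $\mathbf R^r$, having these properties. The mapping is a diffeomorphism outside closed null sets. In suitable local coordinates $y_1,\dots,y_r$, each of $\xi_1,\dots,\xi_r$, $\tilde P^2$ and $\det(\partial\xi/\partial y)$ is a monomial with integer exponents, times a nonvanishing analytic function.

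Finitely many charts suffice. The integral of $\tilde P^{-p}$ converges exactly when all the exponents in the transformed integrands exceed $-1$. This condition is open in $p$.

Suppose that the integral diverges. It must be shown that $p\kappa<2$. In some chart, some coordinate, say $y_r$, has exponent at most $-1$. Put $T:=1/y_r\to+\infty$. Confine $y:=(y_1,\dots,y_{r-1})$ to a small ball away from the coordinate hyperplanes. Write the chart as $\Psi(T,y)$. Then
$$\tilde P(\Psi)\asymp T^a,\qquad|\det(T\partial_T\Psi,\partial_y\Psi)|\asymp T^b,\qquad b\ge pa\ge0.\tag{3}$$
Indeed, the exponent of $y_r$ is $pa-b-1$, and $\tilde P$ is bounded away from zero. Thicken the chart by setting
$$\xi:=\Psi(T,y)+\zeta\qquad(\zeta\in\mathbf R^r,\ |\zeta|<1).$$

*Step 2: A frame.* Let $K$ be the field of quotients of real analytic functions of $(T^{-1/N},y,\zeta)$, analytic also at $T^{-1/N}=0$, where $N$ may be any positive integer. Each nonzero $w\in K$ has a rational *degree*, such that $|w|\asymp T^{\deg w}$ for almost every fixed $(y,\zeta)$. The degree of a vector is the largest degree of a component. Put $\mathcal O:=\{w:\deg w\le0\}$.

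The commuting derivations $T\partial_T$, $\partial_{y_j}$, $\partial_{\zeta_j}$ do not raise degrees. Let $\mathcal V$ be their span over $\mathcal O$. Its elements do not raise degrees, and it is closed under commutators. Define
$$\Lambda:=\{X\xi:X\in\mathcal V\}\subset K^r.$$
This $\mathcal O$-module is finitely generated. It contains $\mathcal O^r$, because of the variables $\zeta$.

Let $\rho_1:=\deg\xi$. Then $\rho_1>0$, since otherwise $\deg T\partial_T\Psi<0$ and $\deg\partial_y\Psi\le0$, giving $b<0$. With $X_1:=\rho_1^{-1}T\partial_T$, we have
$$X_1\xi=\xi+Z_1,\qquad\deg Z_1<\rho_1 .$$
Thus $X_1\xi=:T^{\rho_1}e_1$ has the greatest degree in $\Lambda$.

Some component of $e_1$ is a unit of $\mathcal O$. Subtracting $\mathcal O$-multiples of $X_1\xi$ clears that component from all generators of $\Lambda$. Repeat this with the remaining components, always using an element of greatest degree. The result is a basis $e_1,\dots,e_r$ of $\mathcal O^r$, numbers $\rho_j\ge0$, and fields $X_j\in\mathcal V$, with
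$$X_j\xi=T^{\rho_j}e_j,\qquad\Lambda=\sum_j\mathcal O\,T^{\rho_j}e_j .$$
The columns of the determinant in (3) lie in $\Lambda$, so $\sum\rho_j\ge b$.

*Step 3: Halving the exponents.* Put $\sigma_1:=\max(\deg Z_1,0)$ and $\epsilon:=\rho_1-\sigma_1>0$. For $j\ge2$ put $Z_j:=X_j\xi$ and $\sigma_j:=\rho_j$. Then, for all $j$,
$$X_j\xi=\delta_{j1}\xi+Z_j,\qquad\deg Z_j\le\sigma_j,\qquad0\le\sigma_j\le\rho_j .$$
Define
$$Y_j:=T^{-\sigma_j/2}X_j\in\mathcal V,\qquad v_j:=Y_j\xi=T^{\rho_j-\sigma_j/2}e_j,\qquad\mathcal M:=\sum_j\mathcal O\,v_j .$$
The module $\mathcal M$ contains every $T^{\rho_j/2}e_j$, and hence contains $\mathcal O^r$. The key property is:
$$Y_i\mathcal M\subset\mathcal M\qquad\text{for every }i.\tag{4}$$

Since $Y_i\mathcal O\subset\mathcal O$, it suffices to consider
$$Y_iv_j=-\frac{\sigma_j}2\,\frac{Y_iT}{T}\,v_j+\delta_{j1}T^{-\sigma_j/2}v_i+T^{-(\sigma_i+\sigma_j)/2}X_iZ_j .$$
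The first two terms lie in $\mathcal M$. If $\sigma_j\le\sigma_i$, the third lies in $\mathcal O^r$.

If $\sigma_i<\sigma_j$, write $X_iZ_j=X_jZ_i+W$. The contribution of $X_jZ_i$ lies in $\mathcal O^r$. Also $\deg W\le\sigma_j$, and
$$W=[X_i,X_j]\xi-\delta_{j1}X_i\xi+\delta_{i1}X_j\xi\in\Lambda .$$
So the coefficient of $e_l$ in $W$ has degree at most $\min(\rho_l,\sigma_j)\le(\rho_l+\sigma_j)/2$. Hence $T^{-\sigma_j/2}W\in\mathcal M$. This proves (4).

*Step 4: The ellipsoid.* Let $P^{(n)}(\xi)$ denote the $n$th derivative as a multilinear form, with real and imaginary parts treated separately. Then
$$\deg P^{(n)}(\xi)(w_1,\dots,w_n)\le a\qquad(w_1,\dots,w_n\in\mathcal M).\tag{5}$$
For $n=0$ this follows from $|P(\xi)|\le C\tilde P(\Psi)$. The inductive step follows from (4) and the identity
$$P^{(n+1)}(\xi)(v_i,w_1,\dots,w_n)=Y_i\big[P^{(n)}(\xi)(w_1,\dots,w_n)\big]-\sum_lP^{(n)}(\xi)(w_1,\dots,Y_iw_l,\dots,w_n).$$

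Let $A$ be the matrix with columns $v_j$. Its inverse has entries in $\mathcal O$, and
$$\deg\det A=\tfrac12\Big(\epsilon+\sum\rho_j\Big)\ge\tfrac12(b+\epsilon).$$
Fix $(y,\zeta)$ outside a null set, and let $T\to\infty$. After multiplying $A$ by a constant, $\|A^{-1}\|\le1$. By (5) and Taylor's formula, $\sup_{|\eta|\le1}|P(\xi+A\eta)|=O(T^a)$. Now (1) and (3) give
$$p\kappa\le\frac{2pa}{b+\epsilon}\le\frac{2b}{b+\epsilon}<2 .\qquad\square$$

**Proof of Lemma 3.** Form (A) says that $P$ has degree at most one along some real direction. This covers $d\le1$, and also $d=2$ when $P$ is not elliptic. So let $d\ge3$.

In suitable coordinates $P=\prod_{k=1}^d(\tau-\tau_k(\xi))$. The roots have Puiseux expansions $\tau_k=c_k\xi+o(\xi)$ at infinity. Write $\deg^+$ for the positive part of the leading exponent, and put
$$w_j:=\sum_{k\ne j}\deg^+(\tau_j-\tau_k).$$
The $\tau$-derivatives of $P$ give $\tilde P\gtrsim\prod_k(1+|\tau-\tau_k|)$. If $\tau_j$ is the root nearest to $\tau$, then $|\tau-\tau_k|\ge\frac12|\tau_j-\tau_k|$. Splitting the integral at $|\tau|=C|\xi|$ gives, for large $|\xi|$,
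$$\int\frac{d\tau}{\tilde P}\lesssim|\xi|^{1-d}+\sum_j|\xi|^{-w_j}\log|\xi| .$$
Bounded $\xi$ contribute a finite amount. Hence $w_j\le1$ for some $j$, which is now fixed.

*Case 1: The slopes $c_k$ are not all equal.* Exactly one root has slope different from $c_j$, and the other $d-1$ roots differ by $O(1)$. Continuation around infinity permutes these $d-1$ roots. Their mean is therefore a Laurent series in $\xi$, so each is $c_j\xi+O(1)$.

If $c_j$ were not real, then $\int d\tau/\tilde P\lesssim|\xi|^{-2}\log|\xi|$, contrary to hypothesis. So $c_j$ is real, and $P(\xi,c_j\xi+\eta)=O(|\xi|)$ for each $\eta$. This is form (A).

*Case 2: All slopes are equal.* The slope is real, since otherwise $P$ is elliptic and $1/\tilde P\in L^1$. A shear makes it zero. The degree of $P$ in $\xi$ is $\nu:=\sum\deg^+\tau_k$. If $\nu\le1$ we have (A), so suppose that $\nu\ge2$.

The largest leading exponent $\alpha$ of a root then lies in $(0,1)$. Let $q\ge2$ be its denominator, and let $b_k$ be the coefficient of $\xi^\alpha$ in $\tau_k$. By continuation, the list of the $b_k$ is invariant under multiplication by $q$th roots of unity.

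Suppose that $b_j=0$. At least $q$ roots have $b_k\ne0$, and each contributes $\alpha\ge1/q$ to $w_j$. So there are exactly $q$ of them, $\alpha=1/q$, and the remaining roots differ by $O(1)$. The mean of the remaining roots is a Laurent series of degree less than 1, so they are bounded. Then $\nu=1$, a contradiction.

So $b_j\ne0$. At most $d/q$ of the $b_k$ equal $b_j$, whence
$$1\ge w_j\ge\alpha d(1-1/q)\ge\nu/2\ge1 .$$
Equality forces $q=2$, $\alpha=\frac12$ and $d=4$. It also shows that exactly two roots have $b_k=b_j$, and that they differ by $O(1)$. Their mean is a Laurent series in $\xi^{1/2}$, so each is $b_j\xi^{1/2}+O(1)$. The other two roots are their continuations. This is form (C). □

**Proof of Lemma 4.** Let $\mathcal C$ be a contour from $\mathrm{Re}\,\xi=-\infty$ to $\mathrm{Re}\,\xi=+\infty$, made of two horizontal rays and a compact arc. For $\xi\in\mathcal C$, let $e(\xi,\cdot)$ be a fundamental solution of $P(\xi,-i\partial_t)$, with $e$ measurable and locally bounded. Put
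$$g_N(s,t):=\frac1{2\pi}\int_{\xi\in\mathcal C,\ |\mathrm{Re}\,\xi|\le N}e^{is\xi}e(\xi,t)\,d\xi .$$
For a test function $x$, Fourier inversion and Cauchy's theorem give $g_N*Dx\to x$ pointwise. So it suffices to bound $g_N$ in $L^{p'}$ on bounded sets, uniformly in $N$. From now on $(s,t)$ stays in a bounded set, and compact parts of $\mathcal C$ contribute $O(1)$. Let $H$ be the Heaviside function.

Van der Corput's lemma (Stein, 1993, Chapter VIII) will be used in this form. For real $\phi$ on an interval,
$$\Big|\int e^{i\phi}\psi\Big|\le C\mu^{-1}\Big(\sup|\psi|+\int|\psi'|\Big)\tag{6}$$
if either $\phi'$ is monotone with $|\phi'|\ge\mu$, or $|\phi''|\ge\mu^2$.

*Form (B), not of type V.* Take $\mathcal C=\mathbf R$. For bounded $\xi$, use the fundamental solution supported in $t\ge0$. For large $|\xi|$, both roots lie in the same half-plane, at distance at least $c|\xi|$ from the real axis. Convolving the two decaying one-sided exponentials gives $|e|\le|t|e^{-c|t\xi|}$. So $g_N$ is bounded.

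*Form (C).* Take $\mathcal C=\mathbf R$, and treat bounded $\xi$ as before. On either half-line put $\sigma:=|\xi|^{1/2}$. The roots are $\pm\beta\sigma+O(1)$, where $\beta=b$ or $ib$.

If $\beta$ is not real, take $e=\frac1{2\pi}\int e^{it\tau}d\tau/P=O(\sigma^{-3})$. This is integrable in $\xi$.

If $\beta$ is real, take $e=\frac{H(t)}{2\pi}\oint e^{it\tau}d\tau/P$ over two circles $\tau=\pm\beta\sigma+\eta$, with $|\eta|$ large and fixed. Here $P$ is a polynomial in $(\sigma,\eta)$. It has the form $\sigma^2q_\pm(\eta)+O(\sigma)$, where $q_\pm$ is quadratic with both zeros inside the circle. Hence
$$e=H(t)\sum_\pm a_\pm(t)\,\sigma^{-2}e^{\pm i\beta\sigma t}+O(\sigma^{-3}),\qquad a_\pm(t):=\frac1{2\pi}\oint\frac{e^{it\eta}}{q_\pm(\eta)}\,d\eta=O(t).$$
It remains to estimate $\int e^{i(\pm s\sigma^2\pm\beta t\sigma)}d\sigma/\sigma$. The range $\sigma\le1/t$ gives $O(1+|\log t|)$. On a subinterval of $[\ell,2\ell]$ with $\ell\ge1/t$, (6) gives $O((t\ell)^{-1/2})$. For this, use $\phi'$ if $|s|\ell\le|\beta|t/8$, and $\phi''$ otherwise. The total contribution to $g_N$ is $O(t(1+|\log t|))$, which is bounded.

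*Form (A), first reductions.* If $R=0$, then $P$ is of type I. Otherwise put $\omega:=Q/R$, and let $\mathcal C$ avoid the zeros of $R$. Both
$$iH(t)e^{it\omega}/R\qquad\text{and}\qquad-iH(-t)e^{it\omega}/R$$
are fundamental solutions. If $\deg R\ge2$, choose between them by the sign of $\mathrm{Im}\,\omega$. Then $|e|\le1/|R|$, and $g_N$ is bounded.

Now let $R=1$ or $R=\xi-c$, and use the first solution, so that $t>0$. If $\omega=a\xi+O(1)$ with $a$ real, a shear makes $\omega$ bounded at infinity. Then $R=1$ gives type I. For $R=\xi-c$, on real rays,
$$e=ie^{it\omega(\infty)}/\xi+O(\xi^{-2}),$$
and $g_N$ is bounded because the truncated Dirichlet integrals are bounded.

In the other cases write $\omega=a\xi^n+a_1\xi^{n-1}+\cdots$, with $a\ne0$ and $n\ge1$. Consider two of them:

* $a$ is real and $n\ge2$;
* $a$ is not real and $n$ is even. After reflecting $t$ if necessary, $\mathrm{Im}\,a>0$.

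In both cases there are rays $\xi=\eta+i\gamma_\pm$ $(\pm\eta\ge\eta_0)$ on which $\mathrm{Im}\,\omega\ge0$. In the second case take $\gamma_\pm=0$. In the first, use
$$\mathrm{Im}\,\omega(\eta+i\gamma)=(na\gamma+\mathrm{Im}\,a_1)\eta^{n-1}+O(|\eta|^{n-2}).$$
Take $\eta_0$ so large that the rational functions $\mathrm{Im}\,\omega$ and $(\mathrm{Re}\,\omega)'$ are monotone on each ray. Apply (6) with
$$\phi=s\eta+t\,\mathrm{Re}\,\omega,\qquad\psi=e^{-t\,\mathrm{Im}\,\omega}/R .$$
The omitted factor $e^{-s\gamma_\pm}$ is bounded. We have $|\phi'-s|\le C_0t|\eta|^{n-1}$. For real $a$ we also have $|\phi''|\asymp t|\eta|^{n-2}$.

*The case $R=\xi-c$.* The argument adapts that of Stein and Wainger (1970). Put $\theta(\ell):=|s|\ell+t\ell^n$. Where $\theta(|\eta|)\le1$,
$$e^{i(s\xi+t\omega)}/R=1/\eta+O(\eta^{-2}+|s|+t|\eta|^{n-1}).$$
The term $1/\eta$ cancels between the two rays, and the rest has bounded integral.

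Next take a subinterval of $\ell\le|\eta|\le2\ell$, with $\theta(\ell)\ge1$. If $|s|\ge2C_0t(2\ell)^{n-1}$, it contributes $O((|s|\ell)^{-1})$. Otherwise it contributes $O((t\ell^n)^{-1/2})$, by (6) for real $a$ and by exponential decay for non-real $a$. Both bounds are $O(\theta(\ell)^{-1/2})$, and their dyadic sum is bounded. So $(k_1)$ holds. The only case omitted is $n$ odd with $a$ non-real, which is type IV.

*The case $R=1$ with $a$ real.* For any $\ell>0$, the parts of the rays with $|\eta|\ge\ell$ contribute $O((t\ell^{n-2})^{-1/2})$. For $n=2$ this gives $|g_N|\lesssim t^{-1/2}$, which proves the claim for type II.

Let $n\ge3$, and put $y:=|s|t^{-1/n}$. If $y\le1$, take $\ell=t^{-1/n}$, and estimate the part $|\eta|\le\ell$ by its length. If $y>1$, take $\ell=(|s|/(2C_0t))^{1/(n-1)}$; then (6) bounds that part by $O(1/|s|)$. In both cases,
$$|g_N|\lesssim1+t^{-1/n}(1+y)^{-(n-2)/(2n-2)}\lesssim|st|^{-1/(n+1)},$$
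because $(n-2)/(2n-2)\ge1/(n+1)$. This bound is locally in $L^{p'}$ for $p>1+1/n$.

*The remaining types.* For type III with $a$ non-real and $n\ge2$, we have $\tilde P\gtrsim1+|\tau|+|\xi|^n$. Lemma 1(ii) applies for $1+1/n<p\le2$. For $n=1$, a fundamental solution is an exponential times a multiple of $1/(s+at)$. It is locally in $L^{p'}$ for $p>2$.

For type IV, $\tilde P\gtrsim|\xi|(1+|\tau-\omega|)$ for large $\xi$, and $\tilde P\gtrsim1+|\tau|$ for bounded $\xi$. For type V, $\tilde P\gtrsim1+\xi^2+\tau^2$. In both cases Lemma 1(ii) applies for $1<p\le2$. Larger $p$ follow by Hölder's inequality. □

**Proof of Lemma 5.** *Type II.* Here $\tilde P\asymp1+|\xi|+|\tau-\mathrm{Re}\,\omega|$. So $1/\tilde P\notin L^2$, and Lemma 1(iii) applies.

*Type III.* Conjugating $D$ by an exponential in $t$, assume that $P(0)=0$. Take a test function $\chi$ equal to 1 near $0$, and put $\chi_\ell:=\chi(\ell s,\ell^nt)$. For $p=1+1/n$, the norms $\|D\chi_\ell\|_p$ are bounded as $\ell\to\infty$. Each $D\chi_\ell$ vanishes near $0$, so these functions have disjoint supports along a rapidly increasing sequence of $\ell$. A sum $x$ of $N$ such $\chi_\ell$ has $x(0)=N$ and $\|Dx\|_p=O(N^{1/p})$. Its support can be made arbitrarily small.

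*Types IV and V.* For type IV, put $n:=\deg Q-1$ and $P_0:=\xi(\tau-a\xi^n)$, where $a$ is the leading coefficient of $Q$. Reflecting $t$ if necessary, assume that $\mathrm{Im}\,a>0$. For type V, put $n:=1$ and $P_0:=(\tau-a\xi)(\tau-b\xi)$.

Suppose that the inequality $(k_1)$ is true near $0$. Apply it to $x(\ell s,\ell^nt)$ and let $\ell\to\infty$. This gives the same inequality for $P_0(-i\partial)$ on all of $\mathbf R^2$. By Lemma 1(i), that operator has a fundamental solution $g\in L^\infty(\mathbf R^2)$.

Since $P_0\ne0$ for $\xi\ne0$, we have $\hat g=1/P_0$ there. Residues give the partial Fourier transform $e(\xi,t)$ of $g$ for $t>0$. As $\xi\to0$, with $t$ in a compact subset of $(0,\infty)$,
$$e(\xi,t)=\frac{iH(\xi)}{\xi}+O(1)\quad\text{(type IV)},\qquad e(\xi,t)=\frac{i}{(a-b)|\xi|}+O(1)\quad\text{(type V)}.$$
The first formula uses that $n$ is odd.

Take $\psi\in C_c^\infty(0,\infty)$ with integral 1. Put $\chi_N(\xi):=\chi(\xi)-\chi(N\xi)$, where $\chi\in C_c^\infty(\mathbf R)$ equals 1 near $0$. Then
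$$\iint g(s,t)\,\hat\chi_N(s)\,\psi(t)\,ds\,dt=\iint e(\xi,t)\,\chi_N(\xi)\,\psi(t)\,d\xi\,dt=c\log N+O(1),\qquad c\ne0 .$$
But the left side is bounded, since $\|\hat\chi_N\|_1\le2\|\hat\chi\|_1$. This is a contradiction. □
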